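# A short proof of the corrected monotonicity theorem for graph co-regularized transfer learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang, Liang, Li and Xie proposed the improved graph co-regularized transfer learning (IGTL) algorithm and stated that its objective function is non-increasing. Their argument varies one entry at a time, whereas their algorithm updates whole matrices. We show that the statement is false for the whole-matrix algorithm, even with the dimensions and parameters of their synthetic experiment. We then give a short proof that it holds, with unchanged update formulas, when the entries of the coefficient matrices are updated successively. The proof uses one exact expansion and the Cauchy–Schwarz inequality, and needs no auxiliary function. The same estimate proves monotonicity of the whole-matrix update under a spectral norm condition, and without that condition when an explicit damping term is added.

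**Keywords** transfer learning, non-negative matrix factorization, multiplicative update, monotonicity, counterexample

## 1 Introduction

Transfer learning uses labeled data from a source domain to support learning in a related target domain. One way to connect the domains is to apply non-negative matrix factorization (NMF) to both with a common basis. Graph co-regularized transfer learning (GTL) [1] adds graph penalties and an orthogonality penalty to this model. Yang et al. [2] modified its update rule to obtain IGTL. Their main result [2, Theorem 1] asserts that IGTL never increases the objective function.

Several techniques are available for statements of this kind. Lee and Seung [3] bounded the Hessian of standard NMF by a diagonal matrix and built an auxiliary function from this bound. Cai et al. [4] used an entrywise version of that argument for graph regularization, and the proof in [2] has the same form. Lin [5] analyzed multiplicative updates as scaled gradient steps. For objectives of higher degree, Yang and Oja [6] obtained descent by placing an exponent on the update factor. Mirzal [7] noted that the orthogonality penalty is not covered by the Hessian argument, and added an iteration-dependent term to the denominator of the gradient step.

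The theorem of [2] has two readings. The proof given there, which is the only one we know, concerns the change of a single entry. The algorithm changes all entries of a matrix simultaneously. **In the simultaneous reading the theorem is false, so it cannot be proved without a correction.** The contributions of this paper are as follows.

- We prove the entrywise reading in full by a short direct calculation. The basis matrix may still be updated as a whole.
- From the same calculation, we obtain a sufficient condition for descent of the simultaneous update, and a damped simultaneous update that needs no such condition.
- We disprove the unrestricted simultaneous reading by an example that can be checked by hand.

Two ingredients of the proof come from earlier work, and both are proved below. Inequality (7) is the bound of Lee and Seung [3], and identity (6) condenses the range argument in [2, (17)–(22)].

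## 2 GTL and IGTL

For $\pi\in\{s,t\}$, let $X_\pi\in\mathbb R_+^{m\times n_\pi}$ be the data matrix, $U\in\mathbb R_+^{m\times c}$ the common basis matrix, and $V_\pi\in\mathbb R_+^{n_\pi\times c}$ the coefficient matrix, where $1\le c<\min\{m,n_\pi\}$. The feature and example graphs have symmetric non-negative similarity matrices $W_\pi^u$ and $W_\pi^v$. For each such $W$, let $D$ be the diagonal matrix of its row sums and let $L=D-W$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For $\lambda,\gamma\ge0$ and $\sigma>0$, the objective function of GTL is

$$
J=\sum_\pi\Big(\|X_\pi-UV_\pi^{\mathrm T}\|^2+\frac\sigma2\|V_\pi^{\mathrm T}V_\pi-I\|^2+\lambda\operatorname{tr}(U^{\mathrm T}L_\pi^uU)+\gamma\operatorname{tr}(V_\pi^{\mathrm T}L_\pi^vV_\pi)\Big). \tag{1}
$$

IGTL starts with all entries of $V_s$ and $V_t$ in $(0,1)$. Each iteration first applies

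$$
U\leftarrow U\odot\frac{\sum_\pi(X_\pi V_\pi+\lambda W_\pi^uU)}{\sum_\pi(UV_\pi^{\mathrm T}V_\pi+\lambda D_\pi^uU)}, \tag{2}
$$

where $\odot$ and the fraction act entrywise. Zero entries of $U$ stay zero, and positive entries have positive denominators. Then each $V_\pi$ is updated. Dropping the indices $\pi$ and $v$, the rule is

$$
V\leftarrow V\odot\frac NQ,\qquad
\begin{aligned}
N&=X^{\mathrm T}U+\gamma WV+\sigma V+K,\\
Q&=VU^{\mathrm T}U+\gamma DV+\sigma VV^{\mathrm T}V+K,\\
K_{ij}&=\sigma v_{ij}^2+\frac{v_{ij}}{1-v_{ij}}(X^{\mathrm T}U)_{ij}.
\end{aligned} \tag{3}
$$

GTL uses $K=0$ instead. For any $K$, we have $\nabla_VJ=2(Q-N)$. Two misprints of [2] are corrected here. The product $X_\pi V_\pi$ in (2) is printed there as $X_\pi V_\pi^{\mathrm T}$, and $L$ is printed as $W-D$, although the derivatives and update rules there use $D-W$.

The argument in [2] has two gaps. First, it equates $J$, as a function of one entry of $V$, with its second-order Taylor polynomial, although this function is quartic. Second, it passes from single entries to the whole matrix without bounding the cross terms. Section 3 avoids the first gap, and Section 4 shows that the second cannot be closed in general.

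## 3 Monotonicity of IGTL

Instead of constructing an upper bound for each entry, we compute the change in $J$ exactly.

**Theorem 1.** In the setting of Section 2, the rule (3) keeps the entries of $V_\pi$ in $(0,1)$, and the objective function (1) is non-increasing under each of the following updates:

(a) the rule (2), applied to the whole matrix $U$;

(b) the rule (3), applied to one entry of $V_\pi$, and hence to the entries successively in any order, with $N$ and $Q$ evaluated at the current point;

(c) the rule (3), applied to the whole matrix $V=V_\pi$, provided that its output $Z$ satisfies $\|Z\|_2\le1$ or, more generally,

$$
\sigma(\|Z\|_2^2-1)\le\min_{i,j}\frac{(VU^{\mathrm T}U+2K)_{ij}}{v_{ij}}. \tag{4}
$$

*Proof.* We first check the range. Fix $v=v_{ij}$, and put $a=\sum_{l\ne j}v_{il}^2$ and $b=\sum_{k\ne i}v_{kj}^2>0$. Keeping only the terms with $k=i$ or $l=j$ gives

$$
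(VV^{\mathrm T}V)_{ij}=\sum_{k,l}v_{il}v_{kl}v_{kj}\ge v(a+b+v^2). \tag{5}
$$

By the definition of $K$,

$$
Q_{ij}-vN_{ij}=(VU^{\mathrm T}U)_{ij}+\gamma v\sum_kw_{ik}(1-v_{kj})+\sigma\big((VV^{\mathrm T}V)_{ij}-v^3\big)>0. \tag{6}
$$

As $N_{ij}>0$, the new entry $vN_{ij}/Q_{ij}$ lies in $(0,1)$.

Now let $Z=V+H$ be obtained by applying (3) to any set of entries, and write

$$
[B]=\sum_{i,j}B_{ij}\,h_{ij}^2/v_{ij}.
$$

Each $h_{ij}$ is either $0$ or $v_{ij}(N-Q)_{ij}/Q_{ij}$, so $\langle\nabla_VJ,H\rangle=-2[Q]$.

For a non-negative matrix $A$ and a positive vector $x$, the Cauchy–Schwarz inequality gives $(Ay)_k^2\le(Ax)_k\sum_lA_{kl}y_l^2/x_l$. Take $x$ and $y$ to be corresponding rows, or corresponding columns, of $V$ and $H$, and sum. This yields

$$
\|AH^{\mathrm T}\|^2\le[VA^{\mathrm T}A],\qquad \|AH\|^2\le[A^{\mathrm T}AV]. \tag{7}
$$

Also, $\operatorname{tr}(H^{\mathrm T}LH)=\frac12\sum_{i,k,j}w_{ik}(h_{ij}-h_{kj})^2\le2[DV]$. Since $Z^{\mathrm T}Z-V^{\mathrm T}V=H^{\mathrm T}V+Z^{\mathrm T}H$, expanding the squares in (1) gives

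$$
\begin{aligned}
J(Z)-J(V)&=-2[Q]+\|UH^{\mathrm T}\|^2+\gamma\operatorname{tr}(H^{\mathrm T}LH)\\
&\qquad+\sigma\Big(\|VH^{\mathrm T}\|^2-\|H\|^2+\tfrac12\|H^{\mathrm T}V+Z^{\mathrm T}H\|^2\Big)\\
&\le-[VU^{\mathrm T}U+2K]+\sigma\big(R-\|H\|^2\big),
\end{aligned} \tag{8}
$$

where we used $\frac12\|A+B\|^2\le\|A\|^2+\|B\|^2$ and put

$$
R=\|VH^{\mathrm T}\|^2+\|V^{\mathrm T}H\|^2+\|Z^{\mathrm T}H\|^2-2[VV^{\mathrm T}V].
$$

For (b), suppose that only $v=v_{ij}$ changes, to $z=v+h\in(0,1)$. By (5),

$$
R\le h^2\big((b+v^2)+(a+v^2)+(a+z^2)-2(a+b+v^2)\big)=h^2(z^2-b)\le\|H\|^2,
$$

so the right-hand side of (8) is non-positive.

For (c), inequality (7) bounds each of the first two terms of $R$ by $[VV^{\mathrm T}V]$. Thus $R\le\|Z\|_2^2\|H\|^2$, and (4) makes the right-hand side of (8) non-positive.

For (a), the calculation is the same without the quartic term. Let $H$ be the change in $U$, and define $[\cdot]$ with $U$ in place of $V$. Zero entries of $U$ do not move and are omitted from this sum. The change in $J$ equals

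$$
\sum_\pi\Big(-2[UV_\pi^{\mathrm T}V_\pi+\lambda D_\pi^uU]+\|V_\pi H^{\mathrm T}\|^2+\lambda\operatorname{tr}(H^{\mathrm T}L_\pi^uH)\Big)\le-\sum_\pi[UV_\pi^{\mathrm T}V_\pi]\le0.
$$

This completes the proof. ∎

Condition (4) can always be enforced by enlarging $K$. Damping of this type appears in [5, 7], and (8) supplies an explicit amount.

**Corollary 1.** In the setting of Section 2, let $Z$ be the output of the simultaneous rule (3), let $M$ be the entrywise maximum of $V$ and $Z$, and choose $\mu\ge\frac\sigma2\max\{\|M\|_2^2-1,0\}$. The simultaneous rule

$$
V\leftarrow V\odot\frac{N+\mu V}{Q+\mu V} \tag{9}
$$

keeps all entries in $(0,1)$, has the same fixed points as (3), and does not increase $J$.

*Proof.* Each entry of the output $\widetilde Z$ of (9) is a weighted mean of $z_{ij}$ and $v_{ij}$, with weights $Q_{ij}$ and $\mu v_{ij}$. Hence it lies in $(0,1)$ and is at most $M_{ij}$. The spectral norm is monotone on non-negative matrices, so $\sigma(\|\widetilde Z\|_2^2-1)\le2\mu$. The proof of Theorem 1(c) used the formula for $K$ only to check the range. It therefore applies to $K+\mu V$, for which (4) holds. For both rules, $V$ is fixed exactly when $N=Q$. ∎

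Since $J\ge0$, the objective values converge when (2) is alternated with either the successive form of (3) or the rule (9).

Both versions have the same order of cost as the original coefficient update, namely $O(c(mn_\pi+n_\pi^2))$. For a successive sweep, one computes $X^{\mathrm T}U$ and $U^{\mathrm T}U$ once and maintains $V^{\mathrm T}V$, so that each entry costs $O(n_\pi+c)$. For (9), one may bound $\|M\|_2^2$ by the largest row sum of $M^{\mathrm T}M$, at an extra cost of $O(n_\pi c^2)$.

## 4 Counterexamples

### 4.1 An increase on a synthetic dataset

We use the dimensions and parameters of [2, Section 4.1]:

$$
m=4,\quad n_s=n_t=5,\quad c=3,\quad \sigma=100,\quad \gamma=0.01,\quad \lambda=0.1.
$$

**Proposition 1.** With these parameters, let every entry of $X_s$ and $X_t$ be $0.03$, and let every initial entry of $U$, $V_s$ and $V_t$ be $0.1$. For any symmetric similarity matrices with entries in $[0,1]$, one iteration of IGTL with simultaneous updates raises $J$ from $272.25$ to more than $384$.

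*Proof.* Initially $X_\pi=UV_\pi^{\mathrm T}$. Moreover, $L_\pi^uU=0$ and $L_\pi^vV_\pi=0$, because the columns are constant. Every entry of $V_\pi^{\mathrm T}V_\pi$ is $0.05$, so

$$
J=2\cdot50\,(3\cdot0.95^2+6\cdot0.05^2)=272.25.
$$

The numerator and denominator of (2) coincide, so $U$ does not change. In either domain,

$$
(X^{\mathrm T}U)_{ij}=(VU^{\mathrm T}U)_{ij}=0.012,\qquad (VV^{\mathrm T}V)_{ij}=0.015,\qquad K_{ij}=1+\tfrac1{750}.
$$

Hence $N_{ij}=11+\delta_i$ and $Q_{ij}=2.5+\delta_i$, where $\delta_i=\frac1{75}+0.001D_{ii}\in(0,0.02)$. Every updated entry satisfies

$$
z_{ij}>0.1\cdot\frac{11}{2.52}>0.4.
$$

The six off-diagonal entries of $Z^{\mathrm T}Z$ therefore exceed $5\cdot0.4^2=0.8$. All terms of (1) are non-negative, so the new value of $J$ exceeds $2\cdot50\cdot6\cdot0.8^2=384$. ∎

By continuity and compactness of the set of graph weights, the increase persists under small perturbations of the data and initial matrices, uniformly over these graphs. Thus it does not rely on rank-one data or on ties between nearest neighbors. It also persists with the printed sign $L=W-D$, since the graph terms vanish initially and have total absolute value at most $0.6$ afterwards.

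### 4.2 Repeated increases

The failure is not confined to the first iteration. Take $m=2$, $n_s=n_t=n$, $c=1$, $\sigma=1$ and $\lambda=\gamma=0$. Let $U$ be positive, let all data entries equal $\eta>0$, and let all coefficient entries equal $v$. The rule (2) sets both entries of $U$ to $\eta/v$, and the simultaneous rule (3) then gives

$$
v\leftarrow v\,\frac{v+v^2+\delta}{nv^3+v^2+\delta},\qquad \delta=\frac{2\eta^2}{v(1-v)}.
$$

Put $r=v\sqrt n$ and $\varepsilon=1/\sqrt n$. As $\eta\to0$, the objective after an iteration tends to $(r^2-1)^2$, evaluated at the new $r$, and the iteration tends to

$$
r\leftarrow\frac{1+\varepsilon r}{r+\varepsilon}.
$$

As $n\to\infty$, this map tends to $r\leftarrow1/r$. Starting from $r=2$, the limiting objective values after successive iterations are $9/16,\,9,\,9/16,\,9,\dots$. Given $T$, choose $n$ large and then $\eta$ small. By continuity of finitely many iterations, $J$ increases at each of the iterations $2,4,\dots,2T$.

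## 5 Conclusion

The monotonicity theorem of [2] holds when the coefficient entries are updated successively, and fails in general when they are updated simultaneously. The estimate (8) explains the difference. The bound $z_{ij}<1$ maintained by IGTL controls the change of one entry, but its counterpart for a whole matrix is $\|Z\|_2\le1$, which IGTL does not maintain. Successive updating or the damped rule (9) restores monotonicity at the same order of cost. These results concern the objective values, and we make no claim about convergence of the iterates.

## References

1 Long M S, Wang J M, Ding G G, et al. Transfer learning with graph co-regularization. IEEE Trans Knowl Data Eng, 2014, 26: 1805–1818

2 Yang Z Y, Liang N Y, Li Z N, et al. A convergence algorithm for graph co-regularized transfer learning. Sci China Inf Sci, 2023, 66: 132104

3 Lee D D, Seung H S. Algorithms for non-negative matrix factorization. In: Proceedings of Neural Information Processing Systems, 2001. 556–562

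4 Cai D, He X F, Han J W, et al. Graph regularized nonnegative matrix factorization for data representation. IEEE Trans Pattern Anal Mach Intell, 2011, 33: 1548–1560

5 Lin C J. On the convergence of multiplicative update algorithms for nonnegative matrix factorization. IEEE Trans Neural Netw, 2007, 18: 1589–1596

6 Yang Z R, Oja E. Unified development of multiplicative algorithms for linear and quadratic nonnegative matrix factorization. IEEE Trans Neural Netw, 2011, 22: 1878–1891

7 Mirzal A. Converged algorithms for orthogonal nonnegative matrix factorizations. 2010. ArXiv:1010.5290
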